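# The spectral envelope, optimal scalings and entropy rate identify almost every higher-order Markov chain on three or more categories up to time reversal

Claude

*Autonomous unpublished manuscript*

Guarantees for clustering categorical time series by the spectral envelope and optimal scalings assume that different clusters have different features. This article examines that assumption within the class of stationary Markov chains of any fixed order $p\ge2$ on $S\ge3$ categories with positive transition probabilities. For Lebesgue-almost every chain in this class, the features on any frequency band determine all $(S-1)S^p$ free transition probabilities up to finitely many alternatives. One further number, the entropy rate, leaves only the chain and its time reversal. The main step, which also holds for binary series, shows that the bivariate distributions at all lags determine almost every chain up to finitely many alternatives in its class. Results on cluster separation and stable recovery follow. Whether the entropy rate can be omitted from the uniqueness statement remains open.

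AMS 2000 subject classifications: Primary 62M15, 62M05; secondary 62H30, 60J10.

Keywords and phrases: Categorical time series, Entropy rate, Generic identifiability, Higher-order Markov chain, Optimal scaling, Spectral envelope.

## 1. INTRODUCTION

Sleep stages, DNA sequences and weather types are recorded as categorical time series, and their cyclical behavior is often summarized by the spectral envelope and optimal scalings of Stoffer, Tyler and McDougall [13]. These features have been used for classification by Li, Bruce and Cai [7] and for clustering by Bruce [4]. The goal of this article is to find out how much of the law of a series they retain.

For example, [4] clusters the sleep stage records of patients with sleep disorders. First-order Markov models may miss the dependence of interest, while a chain of order $p$ on $S$ categories has $(S-1)S^p$ parameters. The envelope and scalings offer a way out, since they consist of $S$ curves whatever the order. However, the consistency theorems of [4, 7] assume that the curves of different groups are separated. This is far from automatic. The curves depend only on the distributions of *pairs* $(X_0,X_h)$, and they keep only one eigenvalue and eigenvector of the real part of the spectral matrix. A chain of order $p$ is specified by the distribution of $p+1$ consecutive values.

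Earlier work on recovering a process from its pair distributions is largely negative. Higher-order chains can be pairwise independent [12], complicated processes can have flat spectra [11], and processes with the same spectrum can have very different entropies [2]. Positive results use special structure or additional data. A first-order chain can be read from its lag-one distribution, and the mixture transition distribution model satisfies linear equations of Yule–Walker type [10]. Varn, Canright and Crutchfield [14] fit binary chains to the related pair correlations of stacked crystal layers, solving their equations exactly at orders one and two and numerically at order three. Gori and Trombettoni [5] treat arbitrary finite range, but use multi-site correlations. Pemmasani [9] identifies a generic first-order continuous-time chain up to reversal from the full law of its occupation times. None of these results shows that second-order information can identify unrestricted chains of arbitrary order.

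This article shows that, for $S\ge3$, $p\ge2$ and almost every positive chain of order $p$, only finitely many positive chains of order at most $p$ have the same features on a given band. Among these, only the chain and its time reversal have the correct entropy rate. These are generic identifiability statements in the sense of [1]. Thus a fixed number of curves loses none of the exponentially many dimensions of the model.

The argument is briefly as follows. The sequence of pair distributions can be continued algebraically to negative powers of the transition matrix. These powers describe a second, formal chain, in which the highest-order interactions are inverted. Letting those interactions tend to zero exposes a chain of order $p-1$ in one sequence and the interactions themselves in the other. The latter are recovered by removing shortest cycles from a graph, one at a time. An irreducibility argument then connects the pair distributions with the features. Finally, entropy separates the remaining alternatives because it involves logarithms, whereas the features are algebraic in the parameters.

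Section 2 defines the model and the features. Section 3 states the results, and Section 4 interprets them for sleep stage data. Section 5 discusses limitations. Proofs are in the Appendix.

## 2. FREQUENCY DOMAIN FEATURES FOR HIGHER-ORDER MARKOV CHAINS

### 2.1 The model

Let $\mathcal C=\{1,\dots,S\}$, and put $m=S-1$, $n=S^p$ and $d=mn$. A chain of order $p$ has transition probabilities $\theta(b\mid u)$ for $u\in\mathcal C^p$ and $b\in\mathcal C$. Let $\Theta_p\subset\mathbb R^d$ be the open set on which all of them are positive. It contains the positive chains of every lower order. All chains are stationary, and "almost every" refers to Lebesgue measure on $\Theta_p$.

For $w\in\mathcal C^{p-1}$ set $P(aw,wb)=\theta(b\mid aw)$, with all other entries of the $n\times n$ matrix $P$ equal to zero. Let $\pi$ be its stationary row vector. The distribution of $p+1$ consecutive values is
$$Q(awb)=\pi(aw)\,\theta(b\mid aw).$$
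The vector $Q$ ranges over the positive distributions whose first $p$ and last $p$ coordinates have the same marginal, and $\theta$ and $Q$ are rational functions of each other. The *time reversal* $\theta^*$ is obtained by reading the words in $Q$ backwards. The entropy rate is
$$H(\theta)=-\sum_{u,b}Q(ub)\log\theta(b\mid u).$$

Let $E_a$ be the diagonal matrix that selects words beginning with $a$. The pair distributions and their symmetrizations are the $S\times S$ matrices
$$\Gamma_h(a,b)=\Pr(X_0=a,X_h=b)=\pi E_aP^hE_b\mathbf 1,\qquad R_h=\Gamma_h+\Gamma_h^\top,\qquad h\ge0. \tag{1}$$

### 2.2 Spectral envelope and optimal scalings

Let $Y_t\in\mathbb R^m$ contain the indicators of the first $m$ categories. Write $K_h=\operatorname{Cov}(Y_0,Y_h)$ and $V_\theta=K_0$. The real part of the spectral matrix is
$$f^{re}_\theta(\omega)=V_\theta+\sum_{h\ge1}(K_h+K_h^\top)\cos(2\pi\omega h).$$

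**Definition 1** ([13]). The spectral envelope is
$$\lambda_\theta(\omega)=\max\{\gamma^\top f^{re}_\theta(\omega)\gamma:\ \gamma^\top V_\theta\gamma=1\}.$$
An optimal scaling $\gamma_\theta(\omega)$ is any maximizer.

Here $\gamma_\theta$ lists the values assigned to the categories, with the last one set to zero. It should be distinguished from the eigenvector $V_\theta^{1/2}\gamma_\theta$ often used in computation. Since [4] standardizes both features, the following weak notion of agreement is appropriate.

**Definition 2.** A chain $\eta$ *matches* $\theta$ on $\Omega\subset[0,1/2]$ if there is a $\kappa>0$ such that, at every $\omega\in\Omega$, $\lambda_\eta(\omega)=\kappa\lambda_\theta(\omega)$ and some optimal scaling of $\eta$ is proportional to some optimal scaling of $\theta$.

### 2.3 Computation

Put $x=\cos(2\pi\omega)$ and $A_\theta(x)=V_\theta^{-1}f^{re}_\theta(\omega)$. The features are the largest eigenvalue of $A_\theta(x)$ and an associated eigenvector.

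The polynomial $\chi(z)=\det(I-zP)/(1-z)$ has degree at most $n-1$ and no zeros in the closed unit disc. Restricting $P$ to the vectors annihilated by $\pi$ shows that $\chi(z)\sum_{h\ge0}K_hz^h$ is a polynomial of degree at most $n-2$. Define $q_\theta(x)=\chi(z)\chi(1/z)$, where $x=(z+1/z)/2$. Then
$$q_\theta\ \text{ and }\ q_\theta A_\theta\ \text{ are polynomials in $x$ of degree at most } n-1. \tag{2}$$
Their coefficients are rational in $\theta$ without poles in $\Theta_p$, and $q_\theta>0$ on $[-1,1]$.

## 3. FEATURE-BASED IDENTIFICATION OF CATEGORICAL TIME SERIES

Two obstructions limit what can be true. First, reversal transposes each $\Gamma_h$, so $\theta$ and $\theta^*$ have the same features. They also have the same entropy rate. Second, some chains must be excluded, as the following example in the spirit of [12] shows.

**Example 1. Dependence that pairs cannot detect.** Let $S\ge3$. Take $\xi_1,\xi_2,\xi_3\in\mathbb R^S$ small and nonzero, each with sum zero, and with $\xi_1^\top\xi_2=0$. Put
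$$\theta(c\mid ab)=S^{-1}\{1+\xi_1(a)\xi_2(b)\xi_3(c)\}.$$
Then $\pi$ is uniform. Expand the probability of $a_0\cdots a_h$ as a sum of products and sum over the interior letters. A term whose first nonconstant factor starts at $i\ge1$ vanishes on summing over $a_i$. One whose first nonconstant factor starts at $0$ vanishes on summing over $a_1$. Hence $X_0$ and $X_h$ are independent for every $h\ge1$, and all these chains match one another. Since $\xi_3$ varies in at least two dimensions, infinitely many of them also share an entropy rate.

### 3.1 Pair distributions

The first theorem shows that such behavior is exceptional at every order.

**Theorem 1.** *Let $S\ge2$ and $p\ge1$. For almost every $\theta\in\Theta_p$, the set*
$$\mathcal F(\theta)=\{\eta\in\Theta_p:\ R_h(\eta)=R_h(\theta)\text{ for all }h\ge0\}$$
*is finite.*

In particular, the mean and power spectrum determine almost every binary chain in $\Theta_p$ up to finitely many alternatives in $\Theta_p$.

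### 3.2 The envelope, the scalings and entropy

**Theorem 2.** *Let $S\ge3$ and $p\ge2$. There is a null set $\mathcal N\subset\Theta_p$ such that the following hold for every $\theta\in\Theta_p\setminus\mathcal N$, every $\eta\in\Theta_p$, and every $\Omega\subset[0,1/2]$ with at least $Sd$ elements.*

*(a) The chain $\eta$ matches $\theta$ on $\Omega$ if and only if it belongs to the finite set $\mathcal F(\theta)$.*

*(b) If $\eta$ matches $\theta$ on $\Omega$ and $H(\eta)=H(\theta)$, then $\eta=\theta$ or $\eta=\theta^*$.*

The competitor $\eta$ need not be generic. The set $\mathcal N$ does not depend on $\Omega$, so the frequencies may be selected with knowledge of both chains. Any band of positive length qualifies.

### 3.3 Cluster separation and feature selection

For series of length $T$, let $\omega_j=j/T$ for $1\le j\le\lfloor(T-1)/2\rfloor$. For a scalar or vector feature $g$, let $\|g\|_2^2=T^{-1}\sum_j|g(\omega_j)|^2$. The distance of [4] between two clusters, restricted to a band $\mathcal I$, is
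$$\Delta_T(\theta,\eta)=\sum_{\omega_j\in\mathcal I}\left\{\left(\frac{\lambda_\theta(\omega_j)}{\|\lambda_\theta\|_2}-\frac{\lambda_\eta(\omega_j)}{\|\lambda_\eta\|_2}\right)^2+\left|\frac{\gamma_\theta(\omega_j)}{\|\gamma_\theta\|_2}-\frac{\gamma_\eta(\omega_j)}{\|\gamma_\eta\|_2}\right|^2\right\}.$$
Assumption 3 of [4] requires the full-band version to be at least a positive multiple of $T$.

**Corollary 1.** *Let $S\ge3$, $p\ge2$ and $\theta\in\Theta_p\setminus\mathcal N$, and let $\mathcal I\subset(0,1/2)$ be a nonempty open interval. For any choice of optimal scalings,*
$$\liminf_{T\to\infty}T^{-1}\Delta_T(\theta,\eta)>0\quad\text{for all }\eta\in\Theta_p\setminus\mathcal F(\theta).$$
*If $T\{H(\theta)-H(\eta)\}^2$ is added to $\Delta_T$, the same holds for all $\eta\in\Theta_p\setminus\{\theta,\theta^*\}$.*

### 3.4 Stability

Fix a finite $\Omega$ with at least $Sd$ elements. Let $\Phi(\theta)$ list, for $\omega\in\Omega$, the numbers $\lambda_\theta(\omega)/\sum_{\omega'\in\Omega}\lambda_\theta(\omega')$ and the orthogonal projections onto the lines spanned by $\gamma_\theta(\omega)$.

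**Corollary 2.** *Let $S\ge3$ and $p\ge2$. For almost every $\theta\in\Theta_p$ and every compact $\mathcal K\subset\Theta_p$, there are $c,\delta>0$ such that*
$$\min\{|\eta-\theta|,|\eta-\theta^*|\}\le c\,|\Phi(\eta)-\Phi(\theta)|$$
*whenever $\eta\in\mathcal K$ and $|H(\eta)-H(\theta)|\le\delta$.*

The entropy rate therefore needs to be known only to a fixed accuracy. Beyond that, the error in the transition probabilities is controlled linearly by the error in the spectral features.

## 4. IMPLICATIONS FOR SLEEP STAGE TIME SERIES

The study in [4] uses $S=6$ stages and only the frequencies below $0.1$. Chains of orders two and three then have 180 and 1080 parameters. By Theorem 2(a), for almost every positive chain of either order, discarding the higher frequencies creates no additional matches within the model. The six population curves on the remaining band already reduce the model to a finite set.

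On the other hand, no choice of band reveals the direction in which the stages are traversed. A group whose sleep cycle ran backwards would have exactly the same features. Questions about direction need a different statistic. These are statements about population quantities, and they do not imply that a single night contains enough data to estimate a high-order chain.

## 5. CONCLUSION

For almost every positive chain of order $p\ge2$ on at least three categories, the spectral envelope and optimal scalings leave only a finite ambiguity within the model. Together with the entropy rate, they leave only the direction of time.

Several questions remain. First, it is not proved here that $\mathcal F(\theta)=\{\theta,\theta^*\}$ almost everywhere, which would make the entropy rate unnecessary. Second, competitors are restricted to positive chains of order at most $p$. Third, the theorems do not describe a typical member of a lower-dimensional submodel, and they do not cover forbidden transitions. Finally, the constants in the corollaries are not explicit and may be very unfavorable for narrow bands or large $p$.

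## APPENDIX A. PROOFS

### A.1 Preliminaries

Parameters are complex in Sections A.1 and A.2, and *generic* means outside a proper algebraic subset. The *rank* of a family of rational functions is the transcendence degree over $\mathbb C$ of the field they generate. It equals the generic rank of their Jacobian matrix and is unchanged by birational changes of variables.

**Lemma 1.**

*(a) If rational functions $f_j(y,\varepsilon)$ are defined at $\varepsilon=0$ for generic $y$, then for small $\varepsilon$ the rank of $\{f_j(\cdot,\varepsilon)\}$ is at least that of $\{f_j(\cdot,0)\}$.*

*(b) Let $C,M,B$ be matrices over a field, with $M$ invertible. If a subfield $\mathbb F$ contains the entries of $CM^kB$ for all $k\ge1$, or for all $k\le-1$, then it contains them for all $k\in\mathbb Z$.*

*Proof.* For (a), a nonzero Jacobian minor stays nonzero for small $\varepsilon$.

For (b), it suffices to treat $k\ge1$. A power series over $\mathbb F$ that is rational over a larger field is rational over $\mathbb F$, because the coefficients of a denominator solve a homogeneous linear system over $\mathbb F$. Thus
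$$\sum_{k\ge1}z^{k-1}CM^kB=CM(I-zM)^{-1}B$$
has entries in $\mathbb F(z)$. Its expansion at infinity is $-\sum_{k\ge0}z^{-k-1}CM^{-k}B$. □

**Lemma 2 (One cycle).** *For $i\in\mathbb Z/L\mathbb Z$, let $\mathcal Y_i$ and $\mathcal Z_i$ be nonempty affine subspaces of $\mathbb C^S$ not containing $0$. As functions of $\nu_i\in\mathbb C$, $y_i\in\mathcal Y_i$ and $z_i\in\mathcal Z_i$, the entries of*
$$F_k=\sum_i\nu_i\nu_{i+1}\cdots\nu_{i+k-1}\,z_i\,y_{i+k-1}^\top,\qquad k\ge1,$$
*have full rank $L+\sum_i(\dim\mathcal Y_i+\dim\mathcal Z_i)$.*

*Proof.* We find a point at which the differential is injective. Write $\nu_i=\rho g_i/g_{i-1}$ with $\rho,g_i\ne0$. The map $(\rho,g)\mapsto\nu$ is a submersion, so every tangent vector lifts to these variables. With $Y_i=g_iy_i$ and $Z_i=z_{i+1}/g_i$,
$$F_k=\rho^k\sum_iZ_iY_{i+k}^\top.$$
For $\zeta^L=1$, put $\widehat Y(\zeta)=\sum_i\zeta^iY_i$ and $\widehat Z(\zeta)=\sum_i\zeta^{-i}Z_i$. Then
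$$\sum_{k=1}^L\zeta^k\rho^{-k}F_k=\widehat Z(\zeta)\widehat Y(\zeta)^\top. \tag{3}$$
For any fixed $y,z$ and generic $g$, none of the vectors $\widehat Y(\zeta),\widehat Z(\zeta)$ is zero.

Let dots denote derivatives along a tangent vector with $\dot F_k=0$ for all $k$. Since $F_{k+L}=\rho^LF_k$ and some $F_k\neq0$, we have $\dot\rho=0$. By (3), the derivatives of $\widehat Y(\zeta)$ and $\widehat Z(\zeta)$ are $\sigma(\zeta)\widehat Y(\zeta)$ and $-\sigma(\zeta)\widehat Z(\zeta)$ for some scalars $\sigma(\zeta)$. Writing $\sigma(\zeta)=\sum_{k=0}^{L-1}\sigma_k\zeta^{-k}$ gives
$$\dot Y_i=\sum_k\sigma_kY_{i+k},\qquad \dot Z_i=-\sum_k\sigma_kZ_{i-k}.$$

Choose linear functionals $\phi_i$ equal to one on $\mathcal Y_i$, and $\psi_i$ equal to one on $\mathcal Z_{i+1}$. Differentiating the identity $\phi_i(Y_i)\psi_i(Z_i)=1$ gives
$$\sum_{k=1}^{L-1}\sigma_k\left\{\frac{g_{i+k}}{g_i}\phi_i(y_{i+k})-\frac{g_i}{g_{i-k}}\psi_i(z_{i-k+1})\right\}=0. \tag{4}$$

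Take $j$ with $\dim\mathcal Y_j$ maximal. The linear span of $\mathcal Y_j$ has larger dimension than each direction space $\mathcal Y_i-\mathcal Y_i$, so a generic $y_j$ lies in none of these spaces. We can then choose all $\phi_i$ with $\phi_i(y_j)\ne0$. This is automatic if $y_j\in\operatorname{span}\mathcal Y_i$, and otherwise the value $\phi_i(y_j)$ is free.

Consider the equations (4) with $i\ne j$, divide them by $g_j$, and let $g_j\to\infty$. Their square coefficient matrix tends to one whose only nonzero entry in row $i$ is $\phi_i(y_j)/g_i$, in column $k\equiv j-i$. The coefficient matrix is therefore invertible for generic $g$, and $\sigma_1=\dots=\sigma_{L-1}=0$. Now $\dot Y_i=\sigma_0Y_i$ and $\dot Z_i=-\sigma_0Z_i$. Applying $\phi_i$ gives $\dot g_i=\sigma_0g_i$, whence $\dot\nu_i=0$ and $\dot y_i=\dot z_i=0$. □

**Lemma 3 (A network).** *Consider a finite directed graph, with loops allowed but without parallel edges, in which each vertex $w$ has in-degree and out-degree $r_w$. Attach fixed vectors $C_u,B_u\in\mathbb C^S$ to each edge $u$. Suppose that at each vertex the $C_u$ of the entering edges are linearly independent, as are the $B_v$ of the leaving edges.*

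*Let $M(u,v)$ be an independent variable when $u$ enters the vertex that $v$ leaves, and zero otherwise. Let $C$ have columns $C_u$, and let $B$ have rows $B_v^\top$. Then the entries of $CM^kB$, $k\ge1$, have full rank $\sum_wr_w^2$.*

*Proof.* Use induction on the number of edges, the case of no edges being trivial. After separate permutations of its rows and columns, $M$ is block diagonal with one $r_w\times r_w$ block $M_w$ for each vertex. It is generically invertible, so Lemma 1(b) lets us use negative powers too.

Take a shortest directed cycle, with edges $u_i:w_i\to w_{i+1}$ for $i\in\mathbb Z/L\mathbb Z$. No other edge has both ends on this cycle, since it would be parallel to a cycle edge or produce a shorter cycle. At $w_i$, list $u_{i-1}$ first among the entering edges and $u_i$ first among the leaving edges. Make the birational change of variables
$$M_{w_i}=\nu_i\begin{pmatrix}1\\ s_i\end{pmatrix}\begin{pmatrix}1&t_i^\top\end{pmatrix}+\begin{pmatrix}0&0\\0&N_{w_i}\end{pmatrix},$$
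and put $N_w=M_w$ at the other vertices. Then
$$M_{w_i}^{-1}=\begin{pmatrix}\nu_i^{-1}&0\\0&0\end{pmatrix}+\begin{pmatrix}-t_i^\top\\ I\end{pmatrix}N_{w_i}^{-1}\begin{pmatrix}-s_i&I\end{pmatrix}. \tag{5}$$
Replace every $\nu_i$ by $\nu_i/\varepsilon$ and let $\varepsilon\to0$.

The limit of $\varepsilon^kCM^kB$ is a sum over sequences of $k+1$ consecutive edges whose junctions all lie on the cycle. Their interior edges must be cycle edges. The limit is therefore $F_k$ of Lemma 2, with
$$z_i=C_{u_{i-1}}+\sum_us_i(u)C_u,\qquad y_i=B_{u_i}+\sum_vt_i(v)B_v,$$
where the sums run over the other edges entering and leaving $w_i$. By the independence hypothesis, these formulas parametrize affine subspaces not containing $0$, and do so bijectively. So these limits depend only on $(\nu,s,t)$ and have full rank in those variables.

By (5), $CM^{-k}B$ also has a limit. At $s=t=0$ it is the corresponding negative-power expression for the graph with the cycle edges deleted and with blocks $N_w$. By induction and Lemma 1(b), these limits have full rank in $N$ at $s=t=0$, and hence for generic $s,t$.

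The joint Jacobian of the two families of limits is block triangular and has full rank. Lemma 1(a) completes the induction. □

### A.2 Proof of Theorem 1

We first show, by induction on $p$, that the entries of the $\Gamma_h$ have rank $d$. For $p=1$ this holds because $\Gamma_1=Q$. Let $p\ge2$, and let $\mathbb F$ be the field generated over $\mathbb C$ by these entries.

*Step 1: coordinates.* For $w\in\mathcal C^{p-1}$, the matrix $Q_w=(Q(awb))_{a,b}$ has row sums $\alpha_w=(\pi(aw))_a$, column sums $\beta_w=(\pi(wb))_b$, and a total that we denote by $\pi(w)$. Write
$$Q_w=\frac{\alpha_w\beta_w^\top}{\pi(w)}+D_w,$$
where $D_w$ has zero row and column sums. Then $(\pi,D)$ are birational coordinates. The vector $\pi$ has $mS^{p-1}$ free coordinates and specifies a chain of order $p-1$, whose pair distributions are $\Gamma_h(\pi,0)$. The collection $D$ has $m^2S^{p-1}$ free coordinates.

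For $k\ge1$ and $h=p-1+k$,
$$\Gamma_h(a,b)=\sum_{\substack{a_0\cdots a_h\\a_0=a,\ a_h=b}}\frac{\prod_{i=0}^{k-1}Q(a_i\cdots a_{i+p})}{\prod_{i=1}^{k-1}\pi(a_i\cdots a_{i+p-1})}. \tag{6}$$
This is a polynomial of degree at most $k$ in $D$. Its homogeneous part of degree $k$, denoted $\Lambda_k(\pi,D)$, is obtained by replacing each $Q_w$ by $D_w$.

*Step 2: inversion.* Define
$$\widetilde Q_w=\operatorname{diag}(\alpha_w)\,(Q_w^{-1})^\top\operatorname{diag}(\beta_w).$$
This operation is an involution. It preserves the row and column sums, because $Q_w\mathbf 1=\alpha_w$ and $Q_w^\top\mathbf 1=\beta_w$. Thus $\widetilde Q$ has coordinates $(\pi,\widetilde D)$, and $(\pi,D)\mapsto(\pi,\widetilde D)$ is birational.

As a bilinear form, $Q_w$ is block diagonal for the decompositions $\mathbb C\mathbf 1\oplus\alpha_w^\perp$ and $\mathbb C\mathbf 1\oplus\beta_w^\perp$. Its blocks are $\pi(w)$ and the restriction of $D_w$. Hence $Q_w^{-1}-\mathbf 1\mathbf 1^\top/\pi(w)$ is homogeneous of degree $-1$ in $D_w$, and so is $\widetilde D_w$.

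Let $\widetilde P(aw,wb)=\widetilde Q(awb)/\pi(aw)$ and $\Pi=\operatorname{diag}(\pi)$. Inverting $P$ block by block gives $\pi(wb)P^{-1}(wb,aw)=\widetilde Q(awb)$, that is, $P^{-1}=\Pi^{-1}\widetilde P^\top\Pi$. Therefore
$$\pi E_aP^{-h}E_b\mathbf 1=\pi E_b\widetilde P^hE_a\mathbf 1.$$
By (1) and Lemma 1(b), $\mathbb F$ contains the entries of every $\Gamma_h(\pi,\widetilde D)$.

*Step 3: two limits.* Replace $D$ by $\varepsilon D$, which replaces $\widetilde D$ by $\widetilde D/\varepsilon$. As $\varepsilon\to0$,
$$\Gamma_h(\pi,\varepsilon D)\to\Gamma_h(\pi,0),\qquad \varepsilon^k\Gamma_{p-1+k}(\pi,\widetilde D/\varepsilon)\to\Lambda_k(\pi,\widetilde D).$$
The first family depends only on $\pi$ and has full rank in $\pi$ by induction. The joint Jacobian in $(\pi,\widetilde D)$ is block triangular. By Lemma 1(a), it remains to find one positive $\pi$ for which $D\mapsto(\Lambda_k(\pi,D))_{k\ge1}$ has full rank.

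*Step 4: reduction to a network.* Let $\mathcal E$ be the set of words of length $p$ whose letter sum is not divisible by $S$. For each $w$, let $o(w)$ be the letter that makes the sum of $o(w)w$ divisible by $S$. Give the words in $\mathcal E$ weight $1$ and the others weight $1/\varepsilon$, and let $\pi$ be proportional to these weights. Both of its marginals on $p-1$ consecutive letters are uniform, so this choice is admissible. Up to a nonzero scalar factor, $\Lambda_k$ converges as $\varepsilon\to0$ to the following sum: use $D$ in place of $Q$ in (6), omit the denominator, and keep only the terms for which every word in the denominator belongs to $\mathcal E$.

Regard each word in $\mathcal E$ as an edge from its first $p-1$ letters to its last $p-1$ letters. Since $p\ge2$, there are no parallel edges, and all in-degrees and out-degrees equal $m$. With $e_a$ the standard basis vectors, put
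$$C_{aw}=e_a-e_{o(w)},\qquad B_{wb}=e_b-e_{o(w)},\qquad M(aw,wb)=D_w(a,b)$$
for $a,b\ne o(w)$. These entries of $M$ are free coordinates for $D$, and
$$D_w=\sum_{a,b\ne o(w)}C_{aw}\,M(aw,wb)\,B_{wb}^\top.$$
The limiting sum is thus $CM^kB$. By Lemma 3 this family has rank $m^2S^{p-1}$, and Lemma 1(a) provides the required $\pi$. The induction is complete.

*Step 5: symmetrization.* Let $\mathbb F_0\subset\mathbb F$ be generated by the entries of the $R_h$. Generically $P$ has distinct nonzero eigenvalues $\mu_j$, since this is true when $P$ is the cyclic permutation given by a de Bruijn sequence. Over an algebraic closure of $\mathbb C(\theta)$, (1) gives $\Gamma_h=\sum_j\mu_j^hU_j$ with $\operatorname{rank}U_j\le1$. As in Lemma 1(b),
$$\sum_{h\ge0}R_hz^h=\sum_j\frac{U_j+U_j^\top}{1-\mu_jz}$$
has entries in $\mathbb F_0(z)$.

A matrix of rank one is not skew-symmetric. So whenever $U_j\ne0$, the pole at $1/\mu_j$ is present, and $\mu_j$ and $U_j+U_j^\top$ are algebraic over $\mathbb F_0$. Moreover,
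$$U_j(a,b)U_j(b,a)=U_j(a,a)U_j(b,b).$$
Both the sum and the product of $U_j(a,b)$ and $U_j(b,a)$ are therefore algebraic over $\mathbb F_0$, and so are the entries themselves. It follows that $\mathbb F$ is algebraic over $\mathbb F_0$. Hence the $R_h$ have rank $d$.

Choose $d$ algebraically independent entries of the $R_h$. They define a dominant regular map to $\mathbb C^d$ on the Zariski open set where $1$ is a simple eigenvalue of $P$. This set contains $\Theta_p$. By the theorem on dimensions of fibers, the fibers are finite outside a proper algebraic subset of the target. The preimage of that subset lies in the zero set of a nonzero polynomial, and so meets $\Theta_p$ in a null set. □

### A.3 Proof of Theorem 2(a)

Irreducibility allows one eigenvalue branch to determine the others. This classical device is also used, for Perron roots, in [9].

**Lemma 4.** *Let $S\ge3$ and $p\ge2$. For almost every $\theta\in\Theta_p$, the characteristic polynomial of $A_\theta(x)$ is irreducible over $\mathbb C(x)$.*

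*Proof.* Among $m\times m$ polynomial matrices of bounded degree, those with reducible characteristic polynomial form an algebraic set. Indeed, monic factors have polynomial coefficients by Gauss's lemma. These coefficients have bounded degree because they are symmetric functions of some of the eigenvalues. The set is therefore constructible. Along a convergent sequence of matrices the eigenvalues are bounded on $|x|\le1$, so the factors have convergent subsequences. The set is thus closed in the usual topology, and a closed constructible set is algebraic. By (2), it now suffices to find one suitable $\theta\in\Theta_p$.

First consider
$$W(x)=xW_1+(2x^2-1)W_2$$
with $W_1,W_2$ symmetric. Every complex square matrix is similar to a symmetric one [6, Section 4.4], so we may take $W_2$ nilpotent of rank $m-1$. Let $W_1$ be the complex conjugate of its adjugate. The characteristic polynomial of $W(x)$ reduces to $\lambda^m$ modulo $x$. Its constant term is
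$$-x\operatorname{tr}\{\operatorname{adj}(W_2)W_1\}+O(x^2),$$
and the trace is positive. Eisenstein's criterion gives irreducibility. By the first paragraph, irreducibility also holds for some *real* symmetric pair $W_1,W_2$.

Let $V$ be the covariance matrix of $Y_t$ under the uniform distribution. Extend $V^{1/2}W_iV^{1/2}$ to a symmetric $S\times S$ matrix $G_i$ with zero row sums. For small $\varepsilon$, define a chain in $\Theta_p$ by
$$\Pr(X_t=b\mid\text{past})=S^{-1}+\varepsilon S\{G_1(X_{t-1},b)+G_2(X_{t-2},b)\}.$$
Taking expectations shows that its marginal distribution is uniform. The autocovariances $\bar K_h$ of the vector of all $S$ indicators satisfy
$$\bar K_h=\varepsilon S(\bar K_{h-1}G_1+\bar K_{h-2}G_2),\qquad h\ge1,$$
with $\bar K_{-1}=\bar K_1^\top$ and $S\bar K_0G_i=G_i$. Hence $\bar K_i=\varepsilon G_i+O(\varepsilon^2)$ for $i=1,2$, and $\sum_{h\ge3}|\bar K_h|=O(\varepsilon^2)$. On $[-1,1]$ it follows that
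$$V^{1/2}A_\theta(x)V^{-1/2}=I+2\varepsilon W(x)+O(\varepsilon^2). \tag{7}$$
Also $q_\theta\to1$. The polynomial matrices $(2\varepsilon)^{-1}q_\theta V^{1/2}(A_\theta-I)V^{-1/2}$ have bounded degree and converge to $W$. Their characteristic polynomials are therefore irreducible for small $\varepsilon\neq0$, and so is that of $A_\theta$. □

Let $\theta$ satisfy the conclusions of Theorem 1 and Lemma 4. Then $A_\theta$ has no nonzero proper invariant subspace over $\mathbb C(x)$. Suppose that $\eta$ matches $\theta$ on $\Omega$, and stack the matrices
$$q_\theta q_\eta(A_\eta-\kappa A_\theta)(q_\theta A_\theta)^k,\qquad k=0,\dots,m-1.$$
At each $x=\cos(2\pi\omega)$ with $\omega\in\Omega$, the common scaling direction is in the kernel of the stack. By (2), each $m\times m$ minor has degree at most $m(m+1)(n-1)<Sd$, so all these minors vanish identically. The kernel over $\mathbb C(x)$ is therefore nonzero. It is invariant under $A_\theta$ by the Cayley–Hamilton theorem, so it is the whole space. Thus $A_\eta=\kappa A_\theta$. Both $A_\eta$ and $A_\theta$ integrate to $I$ over $\omega\in[-1/2,1/2]$, which gives $\kappa=1$.

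Write $A$ for the common matrix. Since $V_\theta A$ and $V_\eta A$ are symmetric, the constant matrix $V_\theta^{-1}V_\eta$ commutes with $A$. Its eigenspaces are invariant under $A$, so $V_\eta=cV_\theta$ for a scalar $c$. The same proportionality holds for the covariance matrices of all $S$ indicators.

Let $\tau_a$ be the ratio of the marginal probabilities of category $a$ under $\eta$ and $\theta$. The off-diagonal covariances give $\tau_a\tau_b=c$ whenever $a\ne b$. Since $S\ge3$, all $\tau_a$ are equal, and hence equal to one. So the marginals agree and $f^{re}_\eta=f^{re}_\theta$. Comparing Fourier coefficients gives $\eta\in\mathcal F(\theta)$.

Conversely, the $R_h$ determine $V_\theta$ and $f_\theta^{re}$, and hence the features. □

### A.4 Proof of Theorem 2(b)

A *Nash function* is a real analytic semialgebraic function. Such functions are algebraic over the field of rational functions. The next lemma is a special case of a theorem of Ostrowski [8], and a proof is included for completeness.

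**Lemma 5.** *Let $f_1,\dots,f_r$ be positive Nash functions on a ball, with logarithms linearly independent over $\mathbb R$ modulo constants. If $a_0+\sum_ia_i\log f_i=0$ with Nash coefficients, then all $a_i=0$.*

*Proof.* Allow quotients of Nash functions as coefficients. Take a nontrivial relation involving as few logarithms as possible, and normalize the coefficient of one logarithm to one. Each partial derivative of the relation involves fewer logarithms, so $a_1,\dots,a_r$ are constants.

Restrict to a line segment. The functions $a_0,f_1,\dots,f_r$ extend meromorphically to a compact Riemann surface, on which $da_0=-\sum_ia_i\,df_i/f_i$ has at most simple poles. The differential of a nonconstant meromorphic function has a pole of order at least two. So $a_0$ is constant on every segment, contradicting the independence of the logarithms. □

**Lemma 6.** *Let $S\ge3$. Let $\Psi:U\to\Theta_p$ be a Nash map on a connected open set $U\subset\Theta_p$, with Jacobian determinant not identically zero. If $H\circ\Psi=H$, then $\Psi$ is a relabeling of the categories, possibly followed by time reversal.*

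*Proof.* By analyticity, we may shrink $U$ to a ball on which $\Psi$ is a diffeomorphism. Use the de Bruijn graph, whose vertices $u$ are the words of length $p$ and whose edges $e$ are the words of length $p+1$. Write $\theta(e)=\theta(b\mid u)$ for $e=ub$. A prime denotes composition with $\Psi$, and $[\log f]$ denotes a logarithm modulo constants.

We use the following fact twice. Logarithms of positive, nonconstant, pairwise nonproportional affine functions are independent modulo constants, since their differentials have poles on distinct hyperplanes.

*Step 1: $\Psi$ is affine in $Q$.* Expand the identity $H=H'$ in a basis chosen from the classes of the logarithms that occur. Lemma 5 gives the identity of real tensors
$$\sum_eQ(e)\otimes[\log\theta(e)]=\sum_eQ'(e)\otimes[\log\theta'(e)]. \tag{8}$$
The classes $[\log\theta'(e)]$ are independent, by the fact above applied on $\Psi(U)$. Applying a dual functional to the second factors expresses each $Q'(e)$ as a linear combination of the coordinates of $Q$. Thus $\Psi$ is an invertible affine map in the coordinates $Q$.

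*Step 2: $\Psi$ permutes word probabilities.* The affine functions $Q(e)$ and $\pi(u)$ of $Q$ are nonconstant and pairwise nonproportional. To see this, take distinct words $v,y$ with $p\le|v|\le|y|\le p+1$. Choose a letter $a$ different from the first and last letters of $y$. The periodic sequence repeating $va^{p+1}$ contains $v$ but not $y$. At its vector of word frequencies, the function for $y$ vanishes and that for $v$ does not. Each function also vanishes at a suitable constant sequence, so none is constant.

The left side of (8) equals
$$\sum_eQ(e)\otimes[\log Q(e)]-\sum_u\pi(u)\otimes[\log\pi(u)],$$
and the right side has the same form with primes. By Step 1, the primed functions are also nonconstant, affine and pairwise nonproportional. Compare the coefficients of each logarithmic class. Edge terms have positive coefficients and vertex terms have negative ones. There are therefore permutations $\sigma$ of the edges and $\tau$ of the vertices with
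$$Q'(e)=Q(\sigma e),\qquad \pi'(u)=\pi(\tau u).$$

*Step 3: the permutations respect the graph.* This step is a directed analogue of Whitney's recovery of a graph from its cycles [15]. Deleting any vertex $v$ leaves a strongly connected graph. Indeed, if $a$ differs from the first and last letters of $v$, then the word $u_1a^pu_2$ describes a walk from $u_1\neq v$ to $u_2\neq v$ that avoids $v$.

Let $\operatorname{in}(v)$ and $\operatorname{out}(v)$ be the sets of edges entering and leaving $v$. Suppose that a set of edges $J$ satisfies $\sum_{e\in J}Q(e)=\pi(v)$ identically. Then $1_J-1_{\operatorname{out}(v)}$ is orthogonal to all circulations on the graph, so for some function $g$ on the vertices
$$1_J(e)-1_{\operatorname{out}(v)}(e)=g(\operatorname{head}e)-g(\operatorname{tail}e).$$
The function $g$ is nondecreasing along edges that avoid $v$. It is therefore constant off $v$, say zero. A non-loop edge entering $v$ shows that $g(v)\in\{0,1\}$. These two cases give $J=\operatorname{out}(v)$ and $J=\operatorname{in}(v)$.

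Consequently $\sigma$ maps the pair $\operatorname{in}(u),\operatorname{out}(u)$ to the pair $\operatorname{in}(\tau u),\operatorname{out}(\tau u)$, in that order or in the opposite one. The choice is the same at the two ends of any edge, since an edge cannot have two heads or two tails. It is thus the same everywhere. After composing with reversal if necessary, $\tau$ is an automorphism of the directed graph and induces $\sigma$.

Such an automorphism permutes the vertices $a^p$, which are those carrying loops, and so defines a permutation of the letters. A word begins with $a$ exactly when it can be reached from $a^p$ in $p-1$ steps. Hence $\tau$ acts on first letters by this permutation. For $i<p$, letter $i+1$ of $u$ is the first letter of every vertex reached from $u$ in $i$ steps. So $\tau$ acts on all letters in the same way. □

To finish the proof of Theorem 2, consider $\{(\theta,\eta):\eta\in\mathcal F(\theta)\}$. By the Hilbert basis theorem, finitely many lags define this set, so it is semialgebraic. Its fibers over almost every $\theta$ are finite. We use cylindrical decomposition and the fact that semialgebraic maps are Nash outside a semialgebraic set of smaller dimension [3]. They give finitely many connected open sets $U$, covering $\Theta_p$ up to a null set, over each of which the set is a finite union of graphs of Nash maps $\Psi$.

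Each such map satisfies $R_h\circ\Psi=R_h$ for all $h$. Since the $R_h$ have rank $d$, the Jacobian determinant of $\Psi$ is not identically zero.

If the analytic function $H\circ\Psi-H$ is not identically zero on $U$, its zero set is null, and we discard that set. Otherwise Lemma 6 applies. The relabeling must be trivial, because $\Psi$ preserves $R_0$ and two different categories cannot have equal probabilities throughout an open set. So $\Psi(\theta)$ is $\theta$ or $\theta^*$.

Let $\mathcal N$ be the union of the null sets discarded here and those of Theorem 1 and Lemma 4. None depends on $\Omega$. Together with part (a), this proves part (b). □

### A.5 Proof of Corollary 1

The envelopes are continuous and not identically zero, so their norms converge to positive limits. Let $\kappa=\lim\|\lambda_\eta\|_2/\|\lambda_\theta\|_2$. The scalings lie on fixed ellipsoids, so their norms are bounded above and away from zero.

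Let $\eta\notin\mathcal F(\theta)$. By Theorem 2(a), the condition in Definition 2, with this $\kappa$, fails at some $\omega_0\in\mathcal I$. The summands of $\Delta_T$ are then bounded below by a positive constant on a neighborhood of $\omega_0$ for all large $T$. Otherwise they would tend to zero along some sequence with $T\to\infty$ and $\omega_j\to\omega_0$. Since limits of optimal scalings are optimal, a convergent subsequence would give the condition at $\omega_0$.

The neighborhood contains a number of Fourier frequencies proportional to $T$, which proves the first claim. For $\eta\in\mathcal F(\theta)\setminus\{\theta,\theta^*\}$, Theorem 2(b) gives $H(\eta)\ne H(\theta)$, which proves the second. □

### A.6 Proof of Corollary 2

The denominator in $\Phi$ is positive. Otherwise $A_\theta$ would vanish at $Sd$ points, and hence identically by (2), although its integral is $I$.

For fixed $x\in[-1,1]$, the numbers $x$ and $2x^2-1$ are not both zero. The expansion (7), which holds for any real symmetric $W_1,W_2$, therefore gives a chain for which $A_\theta(x)$ has distinct eigenvalues. The discriminant is rational in $\theta$, so for almost every $\theta$ the eigenvalues are distinct at all $\omega\in\Omega$. Near such points $\Phi$ is Nash.

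The set where its differential has rank less than $d$ is semialgebraic. If it had interior, the constant rank theorem would give infinitely many matches for each chain in an open set, contrary to Theorem 2(a). Hence the differential is injective at $\theta$ for almost every $\theta\notin\mathcal N$. It is then injective at $\theta^*$ too, because reversal is a diffeomorphism preserving the features.

Choose $\delta>0$ smaller than $|H(\eta)-H(\theta)|$ for each of the finitely many $\eta\in\mathcal F(\theta)\setminus\{\theta,\theta^*\}$. If no constant $c$ worked, there would be $\eta_k\in\mathcal K$ with $|H(\eta_k)-H(\theta)|\le\delta$ and
$$\frac{|\Phi(\eta_k)-\Phi(\theta)|}{\min\{|\eta_k-\theta|,|\eta_k-\theta^*|\}}\to0.$$
Any limit point matches $\theta$ on $\Omega$ and has entropy rate within $\delta$ of $H(\theta)$. It is therefore $\theta$ or $\theta^*$. This contradicts the injectivity of the differential at that point. □
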